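\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\PE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rset}{\mathbb R}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rmi}{\mathrm i}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\gap}{\Delta^\star_{N,d}}
\newcommand{\pstar}{\hat p^{\,\star}}

\begin{document}

\title{Gauss Quadrature Meets Importance Weighted Variational Inference:\\ The Optimal Variational Gap in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the log importance weight is a sum of $d$ i.i.d.\ terms, the VR-IWAE bound is known to match the ELBO at leading order, even for sample sizes $N$ growing faster than any power of $d$. We ask whether the fault lies with the weights or with the way they are combined. We determine the best variational gap over all estimators that use only the weights and whose mean never exceeds the marginal likelihood in this class of models. For $N\ll d^2$, none improves on the ELBO at leading order. For $d^{2n-2}\ll N\ll d^{2n}$, the optimal gap per dimension is the logarithmic error of an $n$-point Gauss quadrature rule. For $N\sim cd^{2n}$, it is given by a one-dimensional minimization. A single estimator attains all these limits without knowing the law of the terms. For log-normal weights, a gap of constant size is first reached at $\log N\sim2(\log d)^2/\log\log d$, whereas the VR-IWAE bound needs $\log N$ of order $d$ at least. Finally, we construct explicit variational bounds that reach the quadrature values and have unbiased polynomial estimators.
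\end{abstract}

\section{Introduction}

Many variational bounds are obtained by taking the expected logarithm of an estimator of the marginal likelihood \citep{maddison,domke}. One importance weight gives the Evidence Lower BOund (ELBO), and the average of $N$ weights gives the Importance Weighted Auto-Encoder (IWAE) bound \citep{burda}. A power mean gives the VR-IWAE bound \citep{li,daudel}, which links these objectives to alpha-divergence variational inference.

\citet{daudel} proved that this whole family breaks down in high dimensions. In their model the log-weight is a sum of $d$ i.i.d.\ terms. The largest weight then dominates the others, and the fraction of the ELBO's gap that is recovered tends to zero, for every value of $\alpha$ and every $N$ with $\log N=o(d^{1/3})$. They conclude by calling for bounds that get past this weight collapse.

Their analysis concerns power means, so it leaves a basic question open: \emph{how tight can a bound built from $N$ collapsed weights be?} We answer this question in their model and under their assumptions, with the exact leading constant at every polynomial sample size. For log-normal weights with $\mathbb V(\log w)=d$, the limit of the variational gap divided by $d$ is as follows.
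\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $N\ll d^2$ & $d^2\ll N\ll d^4$ & $d^4\ll N\ll d^6$ & $\log d\ll\log N\ll d$\\
\midrule
VR-IWAE, any $\alpha\in[0,1)$ & $-0.5$ & $-0.5$ & $-0.5$ & $-0.5$\\
Optimal estimator & $-0.5$ & $-0.066\ldots$ & $-0.0064\ldots$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:back} fixes the notation and recalls the collapse of the VR-IWAE bound.
\item Section~\ref{sec:def} defines the optimal variational gap and the quadrature errors that describe it. We show that exactly unbiased estimators never beat the IWAE bound, so that a downward bias must be allowed (Proposition~\ref{prop:needed}).
\item Section~\ref{sec:main} contains our main results. Theorem~\ref{thm:main} gives the optimal gap for polynomial $N$, on the plateaus and at the transitions between them. Theorem~\ref{thm:beyond} treats larger $N$. Theorem~\ref{thm:explicit} turns the quadrature values into explicit variational objectives.
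\item Section~\ref{sec:related} discusses earlier work and the origin of our tools.
\end{itemize}

\section{Background}
\label{sec:back}

Let $p_\theta(x,z)$ be a model with observation $x$ and latent variable $z\in\rset^d$, and let $q_\phi(z|x)$ be an encoder. We fix $(\theta,\phi,x)$ and drop them from the notation. Given i.i.d.\ draws $Z_1,\ldots,Z_N$ from the encoder, the log-weights are
\[
L_i=\log\frac{p_\theta(x,Z_i)}{q_\phi(Z_i|x)},\qquad i=1\ldots N.
\]
The marginal log-likelihood is $\ell=\log\PE(e^{L_1})$, the ELBO is $\PE(L_1)$, and the VR-IWAE bound is
\[
\ell_N^{(\alpha)}=\frac1{1-\alpha}\PE\log\Big(\frac1N\sum_{i=1}^Ne^{(1-\alpha)L_i}\Big),\qquad\alpha\in[0,1).
\]
The IWAE bound is the case $\alpha=0$. The variational gap of a bound is the bound minus $\ell$, so it is nonpositive.

For a probability measure $\nu$ on $\rset$, set $M(\nu)=\int e^u\nu(\rmd u)$. Let $\mathcal P$ be the set of all $\nu$ with $M(\nu)<\infty$. We work under two assumptions.
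\begin{enumerate}[label=\textsf{(A\arabic*)}]
\item\label{A1} $L_i=\sum_{j=1}^dX_{i,j}$, where the $X_{i,j}$ are i.i.d.\ with a law $\mu\in\mathcal P$ that does not depend on $d$.
\item\label{A2} $\mu$ is absolutely continuous, and $\int e^{b|u|}\mu(\rmd u)<\infty$ for some $b>0$.
\end{enumerate}
These are the assumptions of \citet[Section 4.2.2]{daudel}, whose Bernstein condition is equivalent to the exponential moment in \ref{A2}. Write $m$ and $\sigma^2$ for the mean and variance of $\mu$. Then
\[
\ell=d\log M(\mu),\qquad\ELBO-\ell=-da_1,\qquad a_1:=\log M(\mu)-m>0.
\]
Theorem 6 of \citet{daudel} implies that, for all $\alpha\in[0,1)$,
\begin{equation}\label{eq:collapse}
\ell_N^{(\alpha)}-\ell=-da_1(1+o(1))\qquad\text{as }N,d\to\infty\text{ with }\log N=o(d^{1/3}).
\end{equation}
For Gaussian $\mu$, their Theorem 4 extends this to $\log N=o(d)$.

\section{The optimal variational gap}
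\label{sec:def}

\subsection{Conservative estimators}

Let $\PE_\nu$ and $\PP_\nu$ refer to i.i.d.\ log-weights with law $\nu^{*d}$.

\begin{defi}
A Borel function $\hat p:\rset^N\to[0,\infty)$ is a \emph{conservative estimator} if
\begin{equation}\label{eq:cons}
\PE_\nu\big(\hat p(L_1,\ldots,L_N)\big)\le M(\nu)^d\qquad\text{for all }\nu\in\mathcal P.
\end{equation}
The \emph{optimal variational gap} is $\gap=\sup_{\hat p}\PE_\mu(\log\hat p)-\ell$, the supremum being over all conservative estimators.
\end{defi}

Condition \eqref{eq:cons} gives the two guarantees enjoyed by the IWAE bound: $\PE(\log\hat p)\le\ell$, and $\PP(\log\hat p>\ell+t)\le e^{-t}$ for all $t>0$. It is required of every model of the form \ref{A1}, with no condition on tails or smoothness. The power means behind the VR-IWAE bound satisfy it, so that $\ell_N^{(\alpha)}-\ell\le\gap\le0$.

Note that $\gap$ is nondecreasing in $N$, since samples can be ignored. It is also invariant under translations of $\mu$, so the normalization of the weights plays no role. The next proposition shows that two natural tightenings of the definition would leave no room for improvement.

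\begin{prop}\label{prop:needed}
Assume \ref{A1} and \ref{A2}, and let $\hat p$ be conservative.
\begin{enumerate}[label=(\roman*)]
\item If equality holds in \eqref{eq:cons} for all $\nu\in\mathcal P$, then $\PE_\mu(\log\hat p)\le\ell_N^{(0)}$.
\item If $\PE(\hat p)\le\PE(e^{L_1})$ for every law of $L_1$, including those that are not $d$-fold convolutions, then $\PE_\mu(\log\hat p)\le\ELBO+o(d)$ as $d\to\infty$ with $\log N=o(d)$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:needed}. To improve on \eqref{eq:collapse}, an estimator must therefore be biased downwards, and it must exploit the additive structure.

\subsection{The quadrature errors}

Let $J_n$ be the $n\times n$ Jacobi matrix of $\mu$. This symmetric tridiagonal matrix represents multiplication by $u$ on the first $n$ orthonormal polynomials of $\mu$. Its off-diagonal entries $b_1,\ldots,b_{n-1}$ are positive. Its spectral measure at the first basis vector is the \emph{Gauss rule} $\gamma_n$, which has $n$ atoms and shares the moments of $\mu$ up to order $2n-1$ \citep{golub}. Define
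\begin{equation}\label{eq:an}
G_n=M(\gamma_n)=(e^{J_n})_{11},\qquad a_n=\log M(\mu)-\log G_n.
\end{equation}
Since $\gamma_1=\delta_m$, this agrees with the earlier definition of $a_1$.

For $\tau\in\rset$, let $J_{n+1}(\tau)$ be obtained from $J_{n+1}$ by adding $\tau/(b_1\cdots b_n)^2$ to its last diagonal entry. Let $\gamma_{n+1}^\tau$ be its spectral measure at the first basis vector, and set $G_{n+1}(\tau)=M(\gamma^\tau_{n+1})$. For $n\ge1$ and $c\ge0$, define
\begin{equation}\label{eq:anc}
a_n(c)=\log M(\mu)-\inf_{\tau\in\rset}\Big\{\log G_{n+1}(\tau)+\frac{c\,\tau^2}{2\,(2n+1)!\,\sigma^{4n+2}}\Big\}.
\end{equation}

\begin{lem}\label{lem:quad}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item We have $a_1>a_2>\cdots>0$ and $a_n\to0$.
\item The measure $\gamma_{n+1}^\tau$ has $n+1$ atoms and the same moments as $\mu$ up to order $2n$. Its moment of order $2n+1$ is that of $\mu$ plus $\tau$.
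\item The map $c\mapsto a_n(c)$ is continuous and nonincreasing on $[0,\infty)$, with $a_n(0)=a_n$ and $\lim_{c\to\infty}a_n(c)=a_{n+1}$.
\end{enumerate}
\end{lem}

These facts follow from classical quadrature theory, and Appendix~\ref{app:quad} gives the details.

\section{Theoretical study of the optimal variational gap}
\label{sec:main}

\subsection{A universal conservative estimator}

The supremum defining $\gap$ allows the estimator to be tailored to $\mu$. We first build one that is not. It reports the lowest marginal likelihood among all candidate laws $\nu$, after penalizing each candidate by the evidence against it in the sample. For convenience it uses $N+1$ log-weights $L_0,\ldots,L_N$, which affects none of the regimes below. When only one weight is available, we take that weight as the estimator.

Let $\|\cdot\|$ be the norm of the complex space $L^2([-1,1],\rmd t/2)$, and fix a dense sequence $(h_j)_{j\ge1}$ in that space. Set $\epsilon=\sqrt{d/N}$ and
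\begin{gather*}
\Phi_\nu(t)=\PE_\nu\big(e^{\rmi tL_1/\sqrt d}\big),\qquad\hat\Phi(t)=\frac1N\sum_{i=1}^Ne^{\rmi tL_i/\sqrt d},\\
\psi_h(y)=\frac12\,\mathrm{Re}\int_{-1}^1h(t)e^{\rmi ty}\,\rmd t,\qquad\psi_{j,l}(L)=\psi_{h_j}\Big(\frac{L-l}{\sqrt d}\Big)\quad(l\in\mathbb Z).
\end{gather*}
We test each $\nu\in\mathcal P$ with the two statistics
\[
D_\nu=\frac12\exp\Big(\frac N8\|\hat\Phi-\Phi_\nu\|^2\Big),\qquad
T_\nu=\frac1{d(2d^2+1)}\sum_{j=1}^d\sum_{|l|\le d^2}\ \prod_{i=1}^N\frac{e^{\epsilon\psi_{j,l}(L_i)}}{\PE_\nu(e^{\epsilon\psi_{j,l}(L_1)})},
\]
and we define
\begin{equation}\label{eq:pstar}
\pstar=\inf_{\nu\in\mathcal P}\Big\{\Big(1-\frac1d\Big)M(\nu)^d+\frac1{2d}M(\nu)^d\,T_\nu+\frac1{2d}e^{L_0}D_\nu\Big\}.
\end{equation}
The statistic $D_\nu$ removes the candidates that are far from the data. The statistic $T_\nu$ is needed only to obtain the sharp constant at the transitions.

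\begin{prop}\label{prop:valid}
For all $N$ and $d$, the estimator $\pstar$ is conservative.
\end{prop}

The proof is in Appendix~\ref{app:valid}.

\subsection{Behavior of the optimal gap when $N$ is polynomial in $d$}

We can now state our main result.

\begin{thm}[Optimal variational gap]\label{thm:main}
Assume \ref{A1} and \ref{A2}. Fix $n\ge1$, and let $d\to\infty$ with $N=N(d)$.
\begin{enumerate}[label=(\roman*)]
\item If $N/d^{2n}\to0$ and, when $n\ge2$, $N/d^{2n-2}\to\infty$, then $\gap/d\to-a_n$.
\item If $N/d^{2n}\to c\in(0,\infty)$, then $\gap/d\to-a_n(c)$.
\item We have $\gap/d\to0$ if and only if $\log N/\log d\to\infty$.
\end{enumerate}
The same statements hold with $\gap$ replaced by $\PE_\mu(\log\pstar)-\ell$.
\end{thm}

The proof is deferred to Appendix~\ref{app:main}. Comparing with \eqref{eq:collapse}, the VR-IWAE bound is optimal at leading order when $N\ll d^2$. It is suboptimal by a multiple of $d$ once $N\gg d^2$. Any prescribed fraction of the ELBO's gap, short of all of it, can be recovered with polynomially many samples, although the weights are still fully collapsed.

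The exponents have a simple explanation. Changing the $k$-th moment of $\mu$, while keeping the lower ones, moves $\mu^{*d}$ by order $d^{2-k}$ in Kullback--Leibler divergence. A conservative estimator can gain a multiple of $d$ over such an alternative only if $Nd^{2-k}$ is at least of order $d$. The $k$-th moment is thus pinned down when $N\gg d^{k-1}$. Among laws with $2n-1$ given moments, the Gauss rule has the smallest value of $M$. The moment of order $2n$ adds nothing, since it can be matched by a small mass sent towards $-\infty$. Hence the transitions occur only at even powers of $d$.

We now return to the two examples of \citet{daudel}.

\begin{ex}[Log-normal weights]
Let $\mu$ be Gaussian with variance $\sigma^2$. Then $\gamma_n$ is the Gauss--Hermite rule and
\[
a_1=\frac{\sigma^2}2,\qquad a_2=\frac{\sigma^2}2-\log\cosh\sigma,\qquad a_3=\frac{\sigma^2}2-\log\frac{2+\cosh(\sqrt3\sigma)}3.
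\]
Taking $\sigma=1$ gives the table in the introduction. At the first transition, with $\tau=2\sigma^2s$ and $\omega=\sqrt{s^2+\sigma^2}$,
\[
a_1(c)=\frac{\sigma^2}2-\inf_{s\in\rset}\Big\{s+\log\Big(\cosh\omega-\frac s\omega\sinh\omega\Big)+\frac{cs^2}{3\sigma^2}\Big\}.
\]
\end{ex}

\begin{ex}[Linear Gaussian model]
Consider Example 4 of \citet{daudel} at the optimal parameters. Each $X_{i,j}$ is a constant minus $\chi_1^2/6$, and $a_1=1/6+\frac12\log(3/4)\approx0.0228$. The two-point Gauss rule of $\chi_1^2$ has atoms $3\pm\sqrt6$ with masses $(3\mp\sqrt6)/6$, which gives $a_2\approx0.00047$. About $98\%$ of the gap is therefore recovered when $d^2\ll N\ll d^4$.
\end{ex}

\subsection{Beyond polynomial sample sizes}

The quadrature errors continue to govern the optimal gap when $n$ grows with $d$.

\begin{thm}[Growing quadrature order]\label{thm:beyond}
Assume \ref{A1}, \ref{A2} and $\int u^2e^u\mu(\rmd u)<\infty$. There is a constant $C$, depending only on $\mu$, such that as $d\to\infty$, uniformly in $1\le n\le d^{1/3}$,
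\begin{align}
\gap&\ge-da_n-o(1)&&\text{if }N\ge d^{2n+2}(n\log d)^{Cn},\label{eq:b1}\\
\gap&\le-\tfrac12e^{-a_1}da_n+o(1)&&\text{if }N\le d^{2n-4}(n\log d)^{-Cn}.\label{eq:b2}
\end{align}
The bound \eqref{eq:b1} is achieved by $\pstar$.
\end{thm}

\begin{coro}\label{coro}
Let $\mu$ be Gaussian and let $\delta>0$. The smallest $N$ for which $\gap\ge-\delta$ satisfies
\[
\log N=(2+o(1))\frac{(\log d)^2}{\log\log d}\qquad\text{as }d\to\infty.
\]
\end{coro}

Both results are proved in Appendix~\ref{app:beyond}. At this sample size, the VR-IWAE bound still has a gap of $-(1+o(1))\sigma^2d/2$.

\subsection{An explicit variational bound}

The estimator $\pstar$ involves an infimum over measures, and we make no claim that it is cheap to compute. We now show that the plateau values are also reached by explicit objectives, if the lower bound is required only in expectation.

Fix $n\ge2$ and $N\ge4n-2$. For $y\in\rset^n$, let $P_y(u)=\sum_{j<2n}p_ju^j$ be the Hermite polynomial that interpolates $e^u$ at $y_1,y_1,\ldots,y_n,y_n$. For a set $B=\{i_1<\cdots<i_b\}$ with $b\ge2$, and for $2\le j<2n$, put
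\[
k_B=\frac1b\,\mathrm{Re}\Big[\Big(\sum_{l=1}^be^{2\pi\rmi l/b}L_{i_l}\Big)^b\Big],\qquad
\hat\mu_j=\sum_{\Pi}d^{-|\Pi|}\prod_{B\in\Pi}k_B.
\]
Here $\Pi$ runs over the partitions of $\{1,\ldots,j\}$ without singletons, and $|\Pi|$ is the number of blocks. Set $\hat\mu_0=1$ and $\hat\mu_1=0$.

The statistic $\sum_jp_j\hat\mu_j$ uses $2n-1$ log-weights. Split each half of the sample into as many disjoint groups of that size as possible, and let $\hat Q$ and $\hat Q'$ be the averages of the statistic over the two halves. For $s\ge1$, define
\[
\hat{\mathcal B}_n(y,s)=\frac1N\sum_{i=1}^NL_i+d\Big[\log s+\frac{\hat Q-s}s-\frac{(\hat Q-s)(\hat Q'-s)}2\Big].
\]

\begin{thm}[Quadrature bound]\label{thm:explicit}
Assume \ref{A1}, and that $\mu$ has finite moments of all orders.
\begin{enumerate}[label=(\roman*)]
\item For all $(y,s)$, we have $\PE_\mu(\hat{\mathcal B}_n(y,s))\le\ell$. Under \ref{A2}, the maximum over $(y,s)$ equals $\ell-da_n$.
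\item For fixed $(y,s)$, the variance of $\hat{\mathcal B}_n(y,s)/d$ tends to zero when $N/d^{2n-3}\to\infty$.
\item Assume \ref{A2} and $N/d^{2n-1}\to0$. Let $F_d$ be statistics of the log-weights such that $\PP_\nu(F_d/d\le\log M(\nu)+\delta)\to1$ for all $\delta>0$ and all $\nu\in\mathcal P$ with finite moments of all orders. Then $\PP_\mu(F_d\le\ell-da_n+\delta d)\to1$ for all $\delta>0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:explicit}. The pair $(y,s)$ acts as $n+1$ additional variational parameters. Since $\hat{\mathcal B}_n$ is a polynomial in the log-weights, its reparameterized gradient is unbiased whenever differentiation and expectation can be interchanged.

By (ii) and (iii), for $d^{2n-3}\ll N\ll d^{2n-1}$ the optimized quadrature bound is the best statistic that does not overshoot $\ell$ by a multiple of $d$ in probability. This requirement is weaker than \eqref{eq:cons}, and the thresholds are accordingly lower by one power of $d$ than in Theorem~\ref{thm:main}.

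\section{Related work}
\label{sec:related}

\textbf{Weight collapse.} The closest work is \citet{daudel}, which builds on \citet{bengtsson}. The behavior of gradient estimators in high dimensions is studied by \citet{geffner}, \citet{roueff} and \citet{andrade}. \citet{chatterjee} determine the sample size required by the importance sampling average. These results concern particular estimators, whereas $\gap$ optimizes over all conservative ones. \citet{block} characterize the sample complexity of estimating normalizing constants over classes defined by coverage or $f$-divergence bounds. Such classes carry no additive structure, and Proposition~\ref{prop:needed}(ii) shows why that structure matters here. The truncation argument for that proposition is in the spirit of \citet{mcallester}.

\medskip\noindent\textbf{Moments and extrapolation.} Bounding a partition function by Gauss quadrature is classical \citep{gordon,golub}. Cumulant expansions have long been used to estimate free energies \citep{hummer}. Analytic continuation from high temperature underlies \citet{barvinok} and \citet{xi}. In variational inference, \citet{bamler} apply a polynomial minorant of the exponential to the whole log-weight. Theorem~\ref{thm:explicit} takes the idea of polynomial minorants from them and applies it to one unobserved term of the sum. To our knowledge, the identification of quadrature errors as the optimal variational gaps, with the thresholds $d^{2n}$ and the formula \eqref{eq:anc}, is new.

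\medskip\noindent\textbf{Proof techniques.} Minimizing a functional over the laws compatible with the data goes back to \citet{donoho}. The statistics $D_\nu$ and $T_\nu$ are e-values in the sense of \citet{grunwald}. Roots of characteristic functions are a standard tool for grouped data \citep{meister}. \citet{duval} uses moment matching to prove impossibility results for coarsely observed compound Poisson processes. Proposition~\ref{prop:needed}(i) adapts the completeness argument of \citet{halmos}. Lemma~\ref{lem:KL2} combines Lindeberg replacement, the splitting method \citep[see][]{bally} and a moment comparison for Gaussian mixtures \citep[see][]{wu}. The formula for $k_B$ is due to \citet{good}.

\section{Conclusion}

We determined the optimal variational gap in the model where the VR-IWAE bound was shown to collapse. At polynomial sample sizes it follows a staircase of Gauss quadrature errors, with explicit transitions at the even powers of $d$. Weight collapse is therefore a barrier for all conservative estimators only up to $N$ of order $d^2$.

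Our estimators know $d$ and rely on the terms being i.i.d. The upper bounds on $\gap$ remain valid when \eqref{eq:cons} is imposed on a larger class of models, but they do not cover methods that inspect the latent variables, such as sequential Monte Carlo. It remains open to find the optimal gap for dependent or non-identically distributed terms, and to evaluate the quadrature bounds as training objectives.

\appendix

\section{Deferred proofs of Section~\ref{sec:def}}

We use the Donsker--Varadhan inequality in the following form. If the log-weights are i.i.d.\ with law $P$ or $Q$, then for every $\hat p\ge0$,
\begin{equation}\label{eq:DV}
\PE_P(\log\hat p)\le\log\PE_Q(\hat p)+N\,\KL(P\|Q).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:needed}}
\label{app:needed}

(i) Let $g$ be the average of $\hat p$ over all permutations of its arguments, minus $N^{-1}\sum_ie^{L_i}$. Then $\PE_\nu(g)=0$ for every finitely supported $\nu$. We show by induction on $r\le N$ that $g$ vanishes at all points with at most $r$ nonzero entries. The case $r=0$ follows from $\nu=\delta_0$.

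Take $\nu=\lambda_0\delta_0+\sum_{l=1}^r\lambda_l\delta_{y_l}$. Then $\PE_\nu(g)$ is a homogeneous polynomial of degree $Nd$ in $(\lambda_0,\ldots,\lambda_r)$. It vanishes on the simplex, hence identically. Its coefficient of $\lambda_0^{Nd-r}\lambda_1\cdots\lambda_r$ is a positive multiple of $g(y_1,\ldots,y_r,0,\ldots,0)$, plus values of $g$ at points with fewer than $r$ nonzero entries. This completes the induction, so $g=0$. Jensen's inequality over the permutations gives the claim.

(ii) Fix $\delta>0$. Let $P=\mu^{*d}$, $A=(-\infty,\ELBO+\delta d]$, $\lambda=e^{-da_1}$ and $Q=(1-\lambda)P(\cdot|A)+\lambda P$. Then
\[
\int e^uQ(\rmd u)\le2e^{\ELBO+\delta d},\qquad\KL(P\|Q)\le P(A^c)\,da_1.
\]
By Chernoff's bound, $P(A^c)$ is exponentially small in $d$, so $N\,\KL(P\|Q)\to0$. We conclude by \eqref{eq:DV}, since $\delta$ is arbitrary. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}
\label{app:quad}

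Let $f$ be smooth, and let $P$ be its Hermite interpolant of degree at most $2n-1$ at $y_1,y_1,\ldots,y_n,y_n$. For each $u$ there is a $\xi$ such that
\begin{equation}\label{eq:hermite}
f(u)-P(u)=\frac{f^{(2n)}(\xi)}{(2n)!}\prod_{i=1}^n(u-y_i)^2.
\end{equation}
In particular, $P_y(u)\le e^u$ for all $u$. Moreover, suppose that $\nu$ has the same moments as $\gamma_n$ up to order $2n-1$ and that $f^{(2n)}\ge0$. Taking the atoms of $\gamma_n$ as nodes gives $\int f\rmd\nu\ge\int f\rmd\gamma_n$. For $f=\exp$, the inequality is strict if the support of $\nu$ has more than $n$ points. For $f(u)=(u-m)^{2j}$, we obtain
\begin{equation}\label{eq:even}
\int(u-m)^{2j}\gamma_n(\rmd u)\le\int(u-m)^{2j}\mu(\rmd u)\qquad\text{for all }j\ge0.
\end{equation}

(i) Taking $\nu=\gamma_{n+1}$ and then $\nu=\mu$ gives $G_n<G_{n+1}$ and $G_n<M(\mu)$. By \ref{A2}, $\mu$ is determined by its moments, so $\gamma_n\to\mu$ weakly. Hence $\liminf_nG_n\ge M(\mu)$.

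(ii) A tridiagonal matrix with positive off-diagonal entries has the first basis vector as a cyclic vector, so there are $n+1$ atoms. The $j$-th moment $(J_{n+1}(\tau)^j)_{11}$ is a sum over closed paths of length $j$ from index $1$. Reaching index $n+1$ and returning takes $2n$ steps. The last diagonal entry therefore first appears at $j=2n+1$, with coefficient $(b_1\cdots b_n)^2$.

(iii) By (ii) and \eqref{eq:hermite}, $G_{n+1}(\tau)\ge G_n$ for all $\tau$. As $\tau\to-\infty$, the Schur complement formula gives $((J_{n+1}(\tau)-z)^{-1})_{11}\to((J_n-z)^{-1})_{11}$ for nonreal $z$. Thus $\gamma_{n+1}^\tau\to\gamma_n$ weakly. For $\tau\le0$, all atoms lie below the top eigenvalue of $J_{n+1}$. It follows that $G_{n+1}(\tau)\to G_n$, and so $a_n(0)=a_n$.

As a function of $c$, the infimum in \eqref{eq:anc} is finite, concave, nondecreasing and upper semicontinuous. It is therefore continuous on $[0,\infty)$. Since $\log G_{n+1}(\cdot)$ is continuous and bounded below, the infimum tends to $\log G_{n+1}(0)=\log G_{n+1}$ as $c\to\infty$. \qed

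\section{Deferred proofs of Section~\ref{sec:main}}

Throughout, $C$ denotes a constant that depends only on $\mu$ and may change from line to line. A bar denotes centering by the mean $m$ of $\mu$. Thus $\bar\nu$ is $\nu$ translated by $-m$, $\bar G_n=e^{-m}G_n\ge1$, and $\bar\Phi_\nu$ is the characteristic function of $S=(L_1-dm)/\sqrt d$ under $\PP_\nu$. Note that $|\bar\Phi_\nu-\bar\Phi_\mu|=|\Phi_\nu-\Phi_\mu|$. We write $\mathrm{He}_k$ for the monic Hermite polynomial, whose squared norm under the standard Gaussian law is $k!$.

\subsection{Proof of Proposition~\ref{prop:valid}}
\label{app:valid}

As an infimum of continuous functions, $\pstar$ is Borel. Fix $\nu$ and $t$, and let $\xi_1,\xi_2$ be the real and imaginary parts of $\sqrt N(\hat\Phi(t)-\Phi_\nu(t))$. Hoeffding's lemma gives $\PE_\nu(e^{\lambda\xi_j})\le e^{\lambda^2/2}$ for all $\lambda$. Integrating over $\lambda\sim\mathcal N(0,1/2)$ gives $\PE_\nu(e^{\xi_j^2/4})\le\sqrt2$. By Cauchy--Schwarz, $\PE_\nu(e^{(\xi_1^2+\xi_2^2)/8})\le\sqrt2$, and Jensen's inequality in $t$ yields $\PE_\nu(D_\nu)\le1$.

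Clearly $\PE_\nu(T_\nu)=1$. Also $e^{L_0}$ is independent of $D_\nu$ and has mean $M(\nu)^d$. Bounding the infimum in \eqref{eq:pstar} by its value at $\nu$ gives \eqref{eq:cons}. \qed

\subsection{Preliminary results for the lower bounds}

The first lemma restricts the infimum in \eqref{eq:pstar} to the set
\[
\mathcal C_d=\{\nu\in\mathcal P:\|\Phi_\nu-\Phi_\mu\|\le B\epsilon\},\qquad B=1+\sqrt{8(a_1+2)}.
\]

\begin{lem}\label{lem:local}
Let $\Omega_d=\{L_0\ge\ell-(a_1+1)d\}\cap\{N\|\hat\Phi-\Phi_\mu\|^2\le\sqrt d\}$. For $d\ge3$, on $\Omega_d$,
\begin{equation}\label{eq:local}
\pstar\ge\min\Big\{e^\ell,\ \inf_{\nu\in\mathcal C_d}M(\nu)^d\Big(1-\frac1d+\frac{T_\nu}{2d}\Big)\Big\}.
\end{equation}
Moreover, $\PE_\mu((\log\pstar-\ell)\mathbf 1_{\Omega_d^c})\ge-o(1)$ as $d\to\infty$, uniformly in $N$.
\end{lem}

\begin{proof}
On $\Omega_d$, every $\nu\notin\mathcal C_d$ satisfies $N\|\hat\Phi-\Phi_\nu\|^2\ge(B-1)^2d$. The last term in \eqref{eq:pstar} is then at least $e^{\ell+d}/(4d)\ge e^\ell$, which proves \eqref{eq:local}.

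Chernoff's bound and $\PE_\mu(D_\mu)\le1$ give $\PP_\mu(\Omega_d^c)\le e^{-d/C}+2e^{-\sqrt d/8}$. Since $D_\nu\ge1/2$, we always have
\begin{equation}\label{eq:floor}
\pstar\ge e^{L_0}/(4d).
\end{equation}
The variable $L_0-\ell-\log(4d)$ has $L^2$ norm $O(d)$, so Cauchy--Schwarz gives the last claim.
\end{proof}

A law in $\mathcal C_d$ need not have any finite moment, so we work with windowed moments. Let $\chi$ be the convolution with itself of the probability density proportional to $\exp(-1/(1-4t^2))$ on $(-1/2,1/2)$. It is smooth, even and supported on $[-1,1]$, and it satisfies the standard Gevrey bound $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Its Fourier transform $K(y)=\int\chi(t)e^{\rmi ty}\rmd t$ is the square of a real characteristic function, and
\[
0\le K\le1,\qquad1-K(y)\le y^2/2.
\]
For $r\in(0,1]$, set $\chi_r(t)=\chi(t/r)/r$ and
\[
W_j(\nu)=\int u^jK(ru/\sqrt d)\,\bar\nu(\rmd u).
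\]
If a polynomial $P(u)=\sum_jp_ju^j$ satisfies $P(u)\le e^u$ on $\rset$, then $P(u)K(ru/\sqrt d)\le e^u$ as well. Hence
\begin{equation}\label{eq:minor}
M(\bar\nu)\ge\sum_jp_jW_j(\nu)\qquad\text{for every }\nu\in\mathcal P.
\end{equation}

\begin{lem}\label{lem:root}
There are $r_0\in(0,1]$ and $\delta_0>0$, depending only on $\sigma$, with the following property. If $\|\Phi_\nu-\Phi_\mu\|\le\delta_0$, then the function
\[
R_\nu(t)=\int_0^1\big(s\bar\Phi_\nu(t)+(1-s)\bar\Phi_\mu(t)\big)^{1/d-1}\rmd s
\]
is well defined on $[-r_0,r_0]$ with the principal branch, and $|R_\nu|\le2$ there. Furthermore, for all $r\le r_0$ and $j\ge0$,
\begin{equation}\label{eq:W}
W_j(\nu)-W_j(\mu)=\rmi^jd^{j/2-1}\int\chi_r^{(j)}(t)R_\nu(t)\big(\bar\Phi_\nu(t)-\bar\Phi_\mu(t)\big)\rmd t.
\end{equation}
\end{lem}

\begin{proof}
We have $|1-\bar\Phi_\mu(t)|\le\sigma^2t^2/2$. For $s\in(0,1]$, the truncation inequality and Cauchy--Schwarz give
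\begin{equation}\label{eq:tight}
\PP_\nu(|S|>2/s)\le\frac1s\int_{-s}^s(1-\mathrm{Re}\,\bar\Phi_\nu(t))\rmd t\le\frac{\sigma^2s^2}3+\frac{2\|\Phi_\nu-\Phi_\mu\|}{\sqrt s}.
\end{equation}
Choose $s$ and then $\delta_0$ so that the right-hand side is at most $1/8$, and put $r_0=s/8$. For $|t|\le r_0$ we get $|1-\bar\Phi_\nu(t)|\le2|t|/s+1/4\le1/2$. The same holds for $\mu$, and the claims on $R_\nu$ follow.

Let $f_\nu(t)=\int e^{\rmi tu/\sqrt d}\bar\nu(\rmd u)$. This function is continuous, equals $1$ at $0$, and satisfies $f_\nu^d=\bar\Phi_\nu$. It is therefore the principal $d$-th root of $\bar\Phi_\nu$ on $[-r_0,r_0]$. Integrating the derivative of $z^{1/d}$ along a segment gives
\[
f_\nu-f_\mu=d^{-1}R_\nu(\bar\Phi_\nu-\bar\Phi_\mu).
\]
Finally, integration by parts and Fubini's theorem give $W_j(\nu)=(\rmi\sqrt d)^j\int\chi_r^{(j)}f_\nu$, and \eqref{eq:W} follows.
\end{proof}

In particular, if $B\epsilon\le\delta_0$ and $r\le r_0$, then
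\begin{equation}\label{eq:Wbound}
\sup_{\nu\in\mathcal C_d}|W_j(\nu)-W_j(\mu)|\le4B\,r^{-j-1}\|\chi^{(j)}\|_\infty\sqrt{d^{j-1}/N}.
\end{equation}
For fixed $r$ and $j$, dominated convergence gives $W_j(\mu)\to\int u^j\bar\mu(\rmd u)$ as $d\to\infty$.

\subsection{Preliminary results for the upper bounds}

By \eqref{eq:cons} and \eqref{eq:DV}, every $\nu\in\mathcal P$ satisfies
\begin{equation}\label{eq:upper}
\gap\le d\log\frac{M(\nu)}{M(\mu)}+N\,\KL(\mu^{*d}\|\nu^{*d}).
\end{equation}
We need two estimates of this divergence. The first is sharp for a fixed number of matched moments, and the second is uniform in that number.

The first relies on the Edgeworth expansion in total variation \citep[Theorem 19.5]{br}; see also \citet{bally}. Let $\varphi$ be the standard normal density, and consider a law with a nonzero absolutely continuous component and finite moments of all orders. For every $q$, its standardized $d$-fold convolution is within $o(d^{-q/2})$, in total variation, of the signed density
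\[
\varphi\cdot\Big(1+\sum_{i=1}^qd^{-i/2}Q_i\Big).
\]
Here $Q_i$ is a polynomial that depends only on the standardized cumulants $\lambda_3,\ldots,\lambda_{i+2}$. The last of these enters only through the term $\lambda_{i+2}\mathrm{He}_{i+2}/(i+2)!$.

\begin{lem}\label{lem:KL1}
Let $\nu=\eta\mu+(1-\eta)\pi$, where $\eta\in(0,1)$ and $\pi$ is a finitely supported probability measure. Let $k\ge3$. Suppose that $\mu$ and $\nu$ share their moments up to order $k-1$, and that the $k$-th moment of $\nu$ is that of $\mu$ plus $\tau$. Then
\[
\lim_{d\to\infty}d^{k-2}\,\KL(\mu^{*d}\|\nu^{*d})=\frac{\tau^2}{2\,k!\,\sigma^{2k}}.
\]
\end{lem}

\begin{proof}
Let $f$ and $g$ be the densities of the absolutely continuous parts of the law of $S/\sigma$ under $\PP_\mu$ and $\PP_\nu$. Then $\int f=1$, $g\ge\eta^df$ and $1-\int g\le(1-\eta)^d$. Up to an exponentially small term, the divergence equals $\int\Psi$, where
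\[
0\le\Psi:=f\log(f/g)-f+g\le d\log(1/\eta)f+g.
\]
Let $\tilde f$ and $\tilde g$ be Edgeworth expansions of the same order, with $L^1$ errors $O(d^{-5k})$. Set
\[
A=\{y:|y|\le\log d,\ |f-\tilde f|(y)+|g-\tilde g|(y)\le d^{-k}\varphi(y)\}.
\]
Markov's inequality gives $\int_{A^c}\varphi=O(d^{-4k})$. The functions $\tilde f/\varphi$ and $\tilde g/\varphi$ are bounded in $L^2(\varphi)$, so Cauchy--Schwarz gives $\int_{A^c}(f+g)=O(d^{-2k})$. Hence $\int_{A^c}\Psi=O(d^{1-2k})$, which is negligible.

Uniformly on $A$, we have $f/\varphi\to1$, $g/\varphi\to1$ and
\[
d^{(k-2)/2}\,\frac{g-f}\varphi=\frac{\tau\,\mathrm{He}_k}{k!\,\sigma^k}+o(1).
\]
Consequently $\Psi=(1+o(1))(g-f)^2/(2\varphi)$ uniformly on $A$. Integrating over $A$ gives the result.
\end{proof}

\begin{lem}\label{lem:KL2}
Let $\nu=(\mu+\gamma_n)/2$. For $d$ large enough and all $1\le n\le d^{1/3}$,
\[
\KL(\mu^{*d}\|\nu^{*d})\le d^{3-2n}(n\log d)^{Cn}.
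\]
\end{lem}

\begin{proof}
We may assume that $m=0$. Put $k=2n$ and $H^2(P,Q)=\int(\sqrt{\rmd P}-\sqrt{\rmd Q})^2$. We use the inequality $\KL(P\|Q)\le(2+\log\|\rmd P/\rmd Q\|_\infty)H^2(P,Q)$ \citep[Lemma 7.23]{massart}. Since $\mu^{*d}\le2^d\nu^{*d}$, it suffices to prove that
\begin{equation}\label{eq:hell}
H^2(\mu^{*d},\nu^{*d})\le d^{2-k}(k\log d)^{Ck}.
\end{equation}
By the triangle inequality, $H(\mu^{*d},\nu^{*d})\le\sum_{j=0}^{d-1}H(\rho_j*\mu,\rho_j*\nu)$, where $\rho_j=\mu^{*j}*\nu^{*(d-1-j)}$.

\emph{Step 1: extracting a Gaussian factor from $\rho_j$.} If $f$ is the density of $\mu$, then $\min(f,1)*\min(f,1)$ is continuous and not identically zero. As $\nu\ge\mu/2$, both $\mu*\mu$ and $\nu*\nu$ dominate $\eta$ times the Lebesgue measure on an interval $[u_0-l,u_0+l]$. Here $u_0$ and $\eta,l>0$ depend only on $\mu$.

Let $s=l/\sqrt{2(k+1)\log d}$, and let $\zeta$ be $\mathcal N(u_0,s^2)$ conditioned on that interval. The law $\zeta$ is within $2d^{-k-1}$ of $\mathcal N(u_0,s^2)$ in total variation, and its density is at most $1/s$. Thus both $\mu*\mu$ and $\nu*\nu$ are mixtures that give weight $\eta s$ to $\zeta$.

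The law $\rho_j$ contains at least $(d-3)/2$ such factors. Except with probability $e^{-sd/C}\le d^{-k}$, at least $\lfloor\eta sd/8\rfloor$ of them are drawn from $\zeta$. Replace that many by exact Gaussians. This shows that $\rho_j$ is within $3d^{-k}$, in total variation, of $\varphi_v*\rho_j'$ for some probability measure $\rho'_j$. Here $\varphi_v$ is the density of $\mathcal N(0,v)$ and
\[
v=s^2\lfloor\eta sd/8\rfloor\ge\frac d{C(k\log d)^{3/2}}\ge1.
\]
Convolution does not increase $H$, and $H^2$ is at most twice the total variation distance. Therefore
\begin{equation}\label{eq:lind}
H(\mu^{*d},\nu^{*d})\le d\big(Cd^{-k/2}+H(\varphi_v*\mu,\varphi_v*\nu)\big).
\end{equation}

\emph{Step 2: moment comparison.} The signed measure $g=\mu-\nu$ has vanishing moments of all orders below $k$. By \eqref{eq:even} and \ref{A2}, we have $A_j:=\int u^j|g|(\rmd u)\le(Cj)^j$ for even $j\ge2$. Let $g_1$ be the restriction of $g$ to $[-\sqrt v,\sqrt v]$, and let $g_2=g-g_1$. For every $j\ge0$,
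\[
\Big|\int u^jg_1(\rmd u)\Big|\le v^{(j-k)/2}A_k.
\]
For $j\ge k$ this is immediate, and for $j<k$ it follows from $\int u^jg_1=-\int u^jg_2$.

Jensen's inequality gives $\varphi_v*\mu\ge e^{-\sigma^2/(2v)}\varphi_v$, and we also have $\mu+\nu\ge|g_2|$. Hence
\begin{align*}
H^2(\varphi_v*\mu,\varphi_v*\nu)&\le\int\frac{(\varphi_v*g)^2}{\varphi_v*(\mu+\nu)}\le C\int\frac{(\varphi_v*g_1)^2}{\varphi_v}+2|g_2|(\rset)\\
&=C\sum_{j\ge0}\frac{(\int u^jg_1(\rmd u))^2}{j!\,v^j}+2|g_2|(\rset)\le C\,\frac{A_k^2+A_{2k}}{v^k}.
\end{align*}
Together with \eqref{eq:lind}, this proves \eqref{eq:hell}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Proposition~\ref{prop:valid}, it suffices to bound $\gap$ from above and $\PE_\mu(\log\pstar)-\ell$ from below. Set $k=2n+1$.

\medskip\noindent\textbf{Upper bounds in (i) and (ii).} Suppose that $N/d^{2n}\to c\in[0,\infty)$. Fix $\tau\in\rset$ and $\eta\in(0,1)$, and take $\nu=\eta\mu+(1-\eta)\gamma_{n+1}^\tau$. By \eqref{eq:upper}, Lemma~\ref{lem:quad}(ii) and Lemma~\ref{lem:KL1},
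\[
\limsup_{d\to\infty}\frac{\gap}d\le\log\frac{\eta M(\mu)+(1-\eta)G_{n+1}(\tau)}{M(\mu)}+\frac{c(1-\eta)^2\tau^2}{2\,k!\,\sigma^{2k}}.
\]
Letting $\eta\to0$ and taking the infimum over $\tau$ gives the bound $-a_n(c)$. For $c=0$, this equals $-a_n$.

\medskip\noindent\textbf{Lower bound in (i).} For $n=1$, use \eqref{eq:floor}. Let $n\ge2$ and $N/d^{2n-2}\to\infty$, so that $\epsilon\to0$. Take $r=r_0$. By \eqref{eq:Wbound}, $W_j(\nu)\to\int u^j\bar\mu(\rmd u)$ for all $j\le2n-1$, uniformly over $\nu\in\mathcal C_d$. Apply \eqref{eq:minor} to $P_y$, where $y$ lists the atoms of $\bar\gamma_n$. This gives $\inf_{\nu\in\mathcal C_d}M(\nu)\ge G_n-o(1)$, and Lemma~\ref{lem:local} yields
\[
\PE_\mu(\log\pstar)-\ell\ge-da_n-o(d).
\]

\medskip\noindent\textbf{Proof of (iii).} The last argument uses no upper bound on $N$. If $\log N/\log d\to\infty$, it applies to every $n$, and $a_n\to0$. Otherwise, $N/d^{2n}\to0$ along a subsequence for some $n$, and the upper bound $-a_n<0$ applies along that subsequence.

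\medskip\noindent\textbf{Lower bound in (ii).} Let $N/d^{2n}\to c\in(0,\infty)$, so that again $\epsilon\to0$. For $h\in L^2([-1,1])$, let $V(h)$ be the variance of $\psi_h$ under $\mathcal N(0,\sigma^2)$. For $r\le r_0$, set
\[
h^r(t)=2\,\rmi^k\chi_r^{(k)}(t)\,e^{\sigma^2t^2/2}.
\]
Integrating by parts $k$ times,
\[
\psi_{h^r}(y)=\mathrm{Re}\int\chi_r(t)\,(-\rmi\partial_t)^k\big[e^{\rmi ty+\sigma^2t^2/2}\big]\rmd t.
\]
As $r\to0$, this converges to $\sigma^k\mathrm{He}_k(y/\sigma)$, and it is bounded by a fixed multiple of $(1+|y|)^k$. Thus $V(h^r)\to k!\,\sigma^{2k}$.

Fix $r$ small enough that $V(h^r)>0$. Take any sequence of outcomes in $\Omega_d$ and any sequence $\nu_d\in\mathcal C_d$. We claim that
\begin{equation}\label{eq:claim}
\liminf_{d\to\infty}\Big\{\log M(\nu_d)+\frac1d\log T_{\nu_d}\Big\}\ge\inf_{\tau\in\rset}\Big\{\log G_{n+1}(\tau)+\frac{c\tau^2}{2V(h^r)}\Big\}.
\end{equation}
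Since the sequences are arbitrary, \eqref{eq:claim} then holds uniformly over $\Omega_d$ and $\mathcal C_d$. The result follows from Lemma~\ref{lem:local}, on letting $r\to0$ and using the continuity of $a_n(\cdot)$.

To prove the claim, pass to a subsequence that attains the lower limit. The functions $U_d=(\bar\Phi_{\nu_d}-\bar\Phi_\mu)/\epsilon$ satisfy $\|U_d\|\le B$. Along a further subsequence, they converge weakly to some $U$. Set $\Lambda(h)=\frac12\mathrm{Re}\int_{-1}^1hU$.

\emph{Step 1: the candidates are asymptotically normal.} By \eqref{eq:tight}, the laws of $S$ under $\PP_{\nu_d}$ are tight. By the central limit theorem for $\mu$, every limit point has characteristic function $e^{-\sigma^2t^2/2}$ on $[-1,1]$. It then has the moments of $\mathcal N(0,\sigma^2)$, so it equals that law. Hence $S$ converges in law to $\mathcal N(0,\sigma^2)$ under $\PP_{\nu_d}$. It follows that $R_{\nu_d}(t)\to e^{\sigma^2t^2/2}$ uniformly on $[-r_0,r_0]$.

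\emph{Step 2: the penalty.} Fix $j$, let $l=\lfloor dm\rfloor$, and write $\psi=\psi_{j,l}$. For large $d$, the pair $(j,l)$ appears in $T_{\nu_d}$. We keep only that term and expand the logarithm of its denominator. Since $|\psi|\le\|h_j\|$ and $N\epsilon^2=d$,
\[
\frac1d\log T_{\nu_d}\ge\frac1\epsilon\Big(\frac1N\sum_{i=1}^N\psi(L_i)-\PE_{\nu_d}(\psi(L_1))\Big)-\frac12\mathbb V_{\nu_d}(\psi(L_1))-o(1).
\]
On $\Omega_d$, the sample mean differs from $\PE_\mu(\psi(L_1))$ by at most $\|h_j\|\,\|\hat\Phi-\Phi_\mu\|\le\|h_j\|\epsilon d^{-1/4}$. Next,
\[
\frac{\PE_{\nu_d}(\psi(L_1))-\PE_\mu(\psi(L_1))}\epsilon=\frac12\mathrm{Re}\int_{-1}^1h_j(t)e^{\rmi t(dm-l)/\sqrt d}\,U_d(t)\rmd t\longrightarrow\Lambda(h_j).
\]
The variance tends to $V(h_j)$ by Step 1. Therefore $\liminf_dd^{-1}\log T_{\nu_d}\ge-\Lambda(h_j)-V(h_j)/2$ for every $j$.

Both $\Lambda$ and $V$ are continuous, so this inequality extends to every $h$. Optimizing over the real multiples of $h^r$ gives
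\begin{equation}\label{eq:pen}
\liminf_{d\to\infty}\frac1d\log T_{\nu_d}\ge\frac{\Lambda(h^r)^2}{2V(h^r)}=\frac{c\tau^2}{2V(h^r)},\qquad\text{where }\tau:=\frac{\Lambda(h^r)}{\sqrt c}.
\end{equation}

\emph{Step 3: the marginal likelihood.} By \eqref{eq:Wbound}, $W_j(\nu_d)\to\int u^j\bar\mu(\rmd u)$ for $j\le2n$. For $j=k$, we have $d^{k/2-1}\epsilon\to c^{-1/2}$. As $W_k$ is real, \eqref{eq:W} and Step 1 give $W_k(\nu_d)\to\int u^k\bar\mu(\rmd u)+\tau$, with the same $\tau$ as in \eqref{eq:pen}.

By Lemma~\ref{lem:quad}(ii), these limits are the moments of $\bar\gamma_{n+1}^\tau$. Apply \eqref{eq:minor} to the Hermite interpolant of $e^u$ at the $n+1$ atoms of that measure. This gives $\liminf_dM(\nu_d)\ge G_{n+1}(\tau)$. Together with \eqref{eq:pen}, this proves \eqref{eq:claim}. \qed

\subsection{Proofs of Theorem~\ref{thm:beyond} and Corollary~\ref{coro}}
\label{app:beyond}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
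For \eqref{eq:b2}, take $\nu=(\mu+\gamma_n)/2$ in \eqref{eq:upper}. By Lemma~\ref{lem:KL2}, the divergence term is at most $1/d$. Moreover,
\[
\log\frac{M(\nu)}{M(\mu)}=\log\frac{1+e^{-a_n}}2\le-\frac{1-e^{-a_n}}2\le-\frac12e^{-a_1}a_n.
\]

For \eqref{eq:b1}, let $P=P_y$, where $y$ lists the atoms of $\bar\gamma_n$. We first bound its coefficients. Since $P\le e^u$ and $\int P\rmd\bar\mu=\bar G_n>0$, we have $\int|P|\rmd\bar\mu\le2M(\bar\mu)$. The density of $\bar\mu$ is bounded below on some bounded set $E$ of positive measure. By Markov's inequality, $|P|\le C$ on a subset $F$ of $E$ with $|F|\ge|E|/2$.

The Remez inequality states that $\sup_I|P|\le(4|I|/|F|)^{\deg P}\sup_F|P|$ for any interval $I\supset F$. Hence $|P|\le C^n$ on $[-1,1]$. Expanding $P$ in Chebyshev polynomials then gives $\sum_j|p_j|\le C^n$.

Now take $r=1/\log d$. Since $P\le e^u$ and $0\le1-K(y)\le y^2/2$,
\[
\sum_jp_jW_j(\mu)\ge\bar G_n-\frac{r^2}{2d}\int u^2e^u\bar\mu(\rmd u)=\bar G_n-o(1/d).
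\]
By \eqref{eq:Wbound} and the Gevrey bound, there is a constant $C'$ such that every $\nu\in\mathcal C_d$ satisfies
\[
\sum_j|p_j|\,|W_j(\nu)-W_j(\mu)|\le(n\log d)^{C'n}\,\frac{d^{n-1}}{\sqrt N}.
\]
This is at most $d^{-2}$ if the constant in \eqref{eq:b1} is large enough. By \eqref{eq:minor} and $\bar G_n\ge1$, we get $d\log M(\nu)\ge d\log G_n-o(1)$, uniformly in $n$ and $\nu\in\mathcal C_d$. Lemma~\ref{lem:local} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
Both $\bar\mu$ and $\bar\gamma_n$ are symmetric. Their moments of order $2n$ differ by $n!\,\sigma^{2n}$, the squared norm of the monic orthogonal polynomial that vanishes on the atoms of $\bar\gamma_n$. Expanding the exponential and using \eqref{eq:even},
\[
\frac{n!\,\sigma^{2n}}{(2n)!}\le M(\bar\mu)-\bar G_n\le\sum_{j\ge n}\frac{(\sigma^2/2)^j}{j!}.
\]
Thus $\log a_n\sim-n\log n$. Fix $\eta\in(0,1)$ and let $n_\pm=\lfloor(1\pm\eta)\log d/\log\log d\rfloor$. Then $da_{n_+}\to0$ and $da_{n_-}\to\infty$. For $n=n_\pm$, both thresholds of Theorem~\ref{thm:beyond} have logarithm $(2+o(1))n\log d$. Apply \eqref{eq:b1} with $n_+$ and \eqref{eq:b2} with $n_-$, and let $\eta\to0$.
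\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\label{app:explicit}

(i) Let $\kappa_b$ be the $b$-th cumulant of $\mu$. The cumulants of $\sum_le^{2\pi\rmi l/b}L_{i_l}$ vanish below order $b$, and the cumulant of order $b$ is $bd\kappa_b$. Hence $\PE_\mu(k_B)=d\kappa_b$. Different blocks use independent log-weights, so the moment--cumulant formula gives $\PE_\mu(\hat\mu_j)=\int u^j\bar\mu(\rmd u)$. Setting $Q=\int P_y\rmd\bar\mu$, we obtain
\[
\PE_\mu(\hat{\mathcal B}_n(y,s))=\ELBO+d\,\rho_s(Q),\qquad\rho_s(q):=\log s+\frac{q-s}s-\frac{(q-s)^2}2.
\]
Taylor's formula gives $\rho_s\le\log$ on $[1,\infty)$, and $\rho_s$ is increasing on $(-\infty,1]$. Therefore $\rho_s(q)\le\log\max(q,1)$ for all $q$. Since $Q\le M(\bar\mu)$ and $1\le M(\bar\mu)$, the expectation is at most $\ell$.

Under \ref{A2}, we have $Q=\int P_y\rmd\bar\gamma_n\le\bar G_n$, so the expectation is at most $\ell-da_n$. Equality holds when $y$ lists the atoms of $\bar\gamma_n$ and $s=\bar G_n$.

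(ii) The statistic $k_B$ is unchanged when all log-weights are shifted by a constant. Since $\PE_\mu|L_1-dm|^{2b}=O(d^b)$, we get $\PE_\mu(k_B^2)=O(d^b)$, and then $\PE_\mu(\hat\mu_j^2)=O(d^{j-2})$ for $j\ge2$. The variables $\hat Q$ and $\hat Q'$ are thus independent, with fixed mean $Q$ and variance $O(d^{2n-3}/N)$. The variance of $(Nd)^{-1}\sum_iL_i$ is $\sigma^2/(Nd)$, and the claim follows.

(iii) Fix $\delta>0$. Since $a_n(0)=a_n$, we can choose $\tau$ and $\eta$ such that $\nu=\eta\mu+(1-\eta)\gamma_{n+1}^\tau$ satisfies $\log M(\nu)\le\log G_n+\delta/2$. By assumption, $\PP_\nu(F_d\le\ell-da_n+\delta d)\to1$. Lemma~\ref{lem:KL1} with $k=2n+1$ gives $N\,\KL(\mu^{*d}\|\nu^{*d})\to0$. By Pinsker's inequality, the same event has probability tending to one under $\PP_\mu$. \qed

\end{document}
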